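# A Switching Lemma for Follow-the-Perturbed-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Against a mixable loss, follow-the-perturbed-leader with one Gumbel per variable-value pair is guaranteed bounded regret forever only if its learning rate is divided by at least the fractional certificate complexity of what the loss reads. That divisor equals the number $n$ of variables even when the loss reads a single OR. We ask how soon it is needed. For parity, a divisor of order $n$ is needed within ten rounds. For every Boolean function with constant-depth circuits of polynomial size, we prove that $n^{o(1)}$ suffices at every polynomial horizon, on every decision set and for all energies. The reason is a switching lemma that assumes nothing about the energies: with high probability, a constant-depth circuit agrees with a shallow decision tree on all actions whose perturbed score is near the maximum. The low average sensitivity of such circuits thereby extends from the uniform distribution to every perturb-and-MAP distribution with this noise.

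## 1 Introduction

Follow-the-perturbed-leader (Kalai & Vempala, 2005) and perturb-and-MAP (Papandreou & Yuille, 2011) randomize an optimizer by adding noise to its variables. Anonymous (2027) recently determined what this costs against a mixable loss (Vovk, 1998) when the noise is Gumbel. The loss depends on an action through a function $M$, the readout. To keep the regret bounded for all energies, the step of exponential weights must be divided by a constant $\kappa^*(M)$, the temperature. On product decision sets the temperature is the fractional certificate complexity $\mathrm{FC}(M)$, and in general it lies between $\mathrm{FC}(M)$ and $2\,\mathrm{FC}(M)$.

The temperature describes an infinite game. The proof that it is at least $\mathrm{FC}(M)$ drives the probability of an output to zero, and it gives no bound on how long an adversary needs to exploit a larger step. Circuit complexity suggests that the wait may be long. A constant-depth circuit can have inputs that need large certificates, yet a uniformly random input is sensitive to few variables on average (Linial et al., 1993; Boppana, 1997).

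That theory does not apply here, because the energies can confine the optimizer to any set of actions. Take the $\sqrt n\times\sqrt n$ binary matrices with at most one zero in each row and at most one row of ones, and let the loss read whether there is a row of ones. This readout has depth two, and *every* action has $\sqrt n$ neighbors with the other output. Certificates are large under every distribution on this set, and the independent variables on which a random restriction relies are gone.

We ask: by what factor must the step be divided if the regret bound has to last only $T$ rounds, and can energies make a simple readout pay a polynomial factor within polynomial time? We show that for constant-depth readouts they cannot.

### 1.1 Our Results

The *temperature at horizon $T$*, written $\kappa_T(M)$, is the least divisor at which the regret bound of the infinite game holds for $T$ rounds, up to an additive $1/\eta$ (Definition 1). It increases to $\kappa^*(M)$. Our main result is that a readout with $b$ output bits, computed by a circuit of size $S$ and depth $d$, satisfies

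$$\kappa_T(M)\;\le\; b\,\exp\!\big(O(d\sqrt{L\log L})\big),\qquad L=\log(4ST),$$

on every decision set (Theorem 1). For constant $b$ and $d$ this is $n^{o(1)}$ whenever $\log(ST)=o(\log^2 n/\log\log n)$. The best earlier bound we know of is $\kappa^*(M)$, which can be $n$. The same proof gives an isolation lemma for Boolean readouts in this class: the gap between the best perturbed scores of the two outputs has density $n^{o(1)}$, where the classical argument gives $O(n)$ (Corollary 1).

The restriction on the gates is necessary. Within ten rounds parity needs a divisor of $n/20$, and majority needs $\sqrt n/20$. For a single OR we determine the order at every horizon, $\min\{n,\log T\}$ (Proposition 2). For general depth our bound fixes the exponent of $n$ at zero, but we do not know whether it can be lowered to a polylogarithm.

Theorem 1 rests on a switching lemma in which the set of nearly optimal actions takes the place of a random subcube (Theorem 2). Its proof shifts the noise to break near-ties and then recovers the shift from the shifted noise. Three difficulties arise that the uniform distribution does not have. The decision trees depend on the very noise being shifted. Two nearly optimal moves need not combine into a nearly optimal action. Finally, a shift can bring new actions to the top that satisfy other gates. We handle these by a stable random choice of trees, shifts of geometrically decreasing size, and a random subsample of the gates.

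### 1.2 Related Work

The mechanism, the game and the temperature are those of Anonymous (2027). That paper moves the noise along a certificate, following Wang et al. (2022). We use the same move with certificates that are valid only near the maximum. The curvature of perturbed potentials is also bounded by Negrea et al. (2026) for Gaussian noise and by Wei (2026) for linear bandits, in both cases for losses linear in the variables.

Random restrictions go back to Furst et al. (1984) and Ajtai (1983), and the switching lemma in its sharp form to Håstad (1986). Our proof follows the plan of the encoding argument of Razborov (1995). Switching lemmas are known for particular non-product structures, such as matchings (Pitassi et al., 1993; Krajíček et al., 1995) and random projections (Rossman et al., 2015). Yoshida & Zhang (2026) transfer Boppana's bound through a local encoding. In those works the distribution is designed for the argument, whereas ours is induced by an arbitrary energy. Gamarnik et al. (2021) study circuits that read the disorder of a spin glass. Our circuits read the maximizer, which may be arbitrarily hard to compute from the noise.

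The gap below the optimum of a randomly weighted problem is the subject of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Röglin & Teng (2009) bound the probability of many near-ties, and one step of our proof is an estimate of that kind. Their bounds lose a power of $n$, which is the loss we must avoid. We also borrow the exponential mechanism of McSherry & Talwar (2007) and the subsampling idea of Valiant & Vazirani (1986).

## 2 Setting

This section recalls the mechanism and the game, defines the temperature at a horizon, and reduces it to a curvature bound.

A *decision set* is a finite set $V$ of $n$-tuples, called actions, and a *readout* is a map $M$ from $V$ onto a set $Y$ of at least two outputs. For a variable-value pair $j=(i,a)$, the *test* $v[j]$ is $1$ if $v_i=a$ and $0$ otherwise. Each pair has an independent standard Gumbel $\xi_j$. Given *base scores* $\theta\in\mathbb R^V$, the negative energies, put

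$$F_\xi(v):=\theta_v+\sum_j \xi_j\,v[j].$$

At *output scores* $s\in\mathbb R^Y$ the winner maximizes $F_\xi(v)+s_{M(v)}$. Write $r$ for the law of the winner, $p=p(\theta,s)$ for the law of its output, and $A_\theta(s)$ for the expected maximum.

Fix a rate $\eta>0$ and a step $\alpha>0$. From $s_1=0$, the learner faces losses $\ell_t\in[0,\infty)^Y$, pays

$$m_t:=-\frac1\eta\log\sum_y p_y(\theta,s_t)\,e^{-\eta\ell_t(y)},$$

and moves to $s_{t+1}=s_t-\alpha\ell_t$. Its regret and the potential range are

$$R_T:=\sum_{t\le T}m_t-\min_y\sum_{t\le T}\ell_t(y),\qquad \Gamma:=A_\theta(0)-\min_y\mathbb E\max_{M(v)=y}F_\xi(v).$$

We use three facts from Anonymous (2027, Propositions 1 and A.2, Theorems 1 and 2).

**(F1)** $\nabla A_\theta=p$, and $r$ is a Lipschitz function of the scores $\theta_v+s_{M(v)}$. Call $(\theta,s)$ *regular* if $r$ is differentiable at these scores. There the couplings $c_{uv}:=-\partial r_v/\partial\theta_u$, for $u\ne v$, are symmetric and nonnegative, and

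$$g^\top\nabla^2A_\theta(s)\,g=\sum_{\{u,v\}}c_{uv}\,(g_{M(u)}-g_{M(v)})^2 .$$

The temperature $\kappa^*(M)$ is the supremum of the ratio of this form to $\mathrm{Var}_p(g)$.

**(F2)** If $\alpha\le\eta/\kappa^*(M)$, then $R_T\le\Gamma/\alpha$ always. At any larger step, some base score and loss sequence give linear regret. The sequence constructed there has losses in $[0,1]$.

**(F3)** $\mathrm{FC}(M)\le\kappa^*(M)\le 2\,\mathrm{FC}(M)$, and $\kappa^*(M)$ is at most the number of variables that $M$ reads.

**Definition 1 (temperature at a horizon).** $\kappa_T(M)$ is the infimum of the $\kappa>0$ such that

$$R_t\le \Gamma/\alpha+1/\eta\qquad\text{for all }t\le T,$$

at every base score, every step $\alpha\le\eta/\kappa$, and every loss sequence in $[0,1/\eta]^Y$.

Rescaling the losses shows that $\kappa_T$ does not depend on $\eta$. By (F2) at $\eta=1$, it increases to $\kappa^*(M)$. A finite horizon lets the curvature exceed a multiple of the variance by a small additive error. Write $\mathrm{osc}(g):=\max_y g_y-\min_y g_y$.

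**Proposition 1 (curvature with an error).** *Suppose $\kappa\ge1$ and $\varepsilon\ge0$ satisfy*

$$g^\top\nabla^2A_\theta(s)\,g\;\le\;\kappa\,\mathrm{Var}_p(g)+\varepsilon\,\mathrm{osc}(g)^2\tag{1}$$

*for all $g$ at all regular $(\theta,s)$. Then at every base score and every step $\alpha\le\eta/\kappa$, losses in $[0,B/\eta]$ give $R_T\le\Gamma/\alpha+\varepsilon e^{3B}T/\eta$.*

The proof follows the exponentiated potential along one update and telescopes (Appendix A).

## 3 Constant-Depth Readouts

This section states the main bound and shows which of its features are necessary.

A *circuit* has tests $v[j]$ as its input gates, followed by AND and OR gates of unbounded fan-in. Any wire may be negated. The size $S$ counts all gates, inputs included. The depth $d\ge1$ bounds the number of AND and OR gates on a path. The circuit computes $M$ with $b$ output bits if $M(v)$ is the string of values of $b$ of its gates. Nothing is required of it outside $V$.

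**Theorem 1 (constant-depth readouts).** *There is an absolute constant $C$ with the following property. Let $M$ be a readout on any decision set, computed with $b$ output bits by a circuit of size $S$ and depth $d$.*

(a) *For every $\varepsilon\in(0,1)$, inequality (1) holds with $\kappa=b\exp(Cd\sqrt{L\log L})$, where $L=\log(4S/\varepsilon)$.*

(b) *$\kappa_T(M)\le b\exp(Cd\sqrt{L\log L})$, where $L=\log(4ST)$.*

For the matrices of Section 1, the divisor at polynomial horizons thus falls from at least $\sqrt n$ to $n^{o(1)}$.

The proof bounds how often an action of another output lies just below the winner. By the switching lemma, each output bit is computed near the maximum by a shallow tree. The few variables on the winner's path in that tree separate it from all such competitors, so raising its Gumbels on these variables removes the near-tie. The tree is drawn from a distribution that the raise barely changes, which avoids a union bound over trees (Appendix C).

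**Corollary 1 (isolation).** *If $Y=\{0,1\}$, then at every base score the gap*

$$G:=\max_{M(v)=1}F_\xi(v)-\max_{M(v)=0}F_\xi(v)$$

*has density at most $\exp(O(d\sqrt{L\log L}))$, where $L=\log(4S)$.*

On the cube at base score $0$, the density of $G$ at zero is a quarter of the average sensitivity of $M$. Corollary 1 is therefore a version of Boppana's theorem for arbitrary energies, with a weaker bound than his $O(\log S)^{d-1}$.

**Proposition 2 (three gates).** *Let $V=\{0,1\}^n$ and $T\ge10$.*

(a) *Parity has $n/20\le\kappa_T\le n$.*

(b) *Majority, for odd $n$, has $\kappa_T\ge\sqrt n/20$.*

(c) *OR has $\kappa_T=\Theta(\min\{n,\log T\})$.*

Parity and OR both have temperature $n$, but OR reaches that order only at exponential horizons. By (a) and (b), Theorem 1 fails if one parity or majority gate is allowed. For fixed $d\ge2$, circuits of size $S$ compute parities of $\Omega((\log S)^{d-1})$ bits, so no bound in Theorem 1(b) can be of smaller order than that. The lower bounds come from alternating losses, and the upper bound for OR from exposing the variables one at a time (Appendix D).

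## 4 The Switching Lemma

This section describes a circuit on the actions that nearly win. We absorb the output scores into $\theta$, which is arbitrary. Fix a set $\mathcal I$ of at most $S$ tests and a number $L\ge\log(4S)$. Decision trees query tests in $\mathcal I$. Call the noise *tame* if $e^{-\xi_j}\le L$ for all $j\in\mathcal I$. This fails with probability at most $Se^{-L}$.

**Definition 2 (simple functions).** Let $N_\tau(\xi):=\{v\in V:F_\xi(v)\ge\max F_\xi-\tau\}$. A Boolean function on $V$ is *$(k,\tau)$-simple at $\xi$* if a decision tree of depth at most $k$ agrees with it on $N_\tau(\xi)$.

**Theorem 2 (switching near the maximum).** *Let $f$ be the OR of a family $\mathcal H$ of at most $2S$ Boolean functions of the tests in $\mathcal I$. Let $k\ge1$ be an integer and $0<\tau'\le\tau\le1$. The probability that $\xi$ is tame, every $h\in\mathcal H$ is $(k,\tau)$-simple, and $f$ is not $(k,\tau')$-simple is at most*

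$$\big(K\tau'/\tau\big)^{k+1},\qquad K:=2L^2(32k)^{k+2}.$$

Narrowing the window from $\tau$ to $\tau'$ plays the role of a random restriction that leaves a fraction $\tau'/\tau$ of the variables free.

If $f$ needs a deep tree on $N_{\tau'}$, we can repeatedly pick a nearly optimal action that satisfies $f$ and query a path that proves it, until $k+1$ queries have met near-ties. We then shift the noise toward each of these paths. Each shift outweighs all later ones together, so the paths can be recovered in order from the shifted noise. Given the paths, each near-tie confines one coordinate of the shift to an interval of length $2\tau'$, and this yields the bound (Appendix B).

**Corollary 2 (circuits near the maximum).** *Let a circuit have size $S$ and depth $d$, let $\varepsilon\in(0,1)$, and put*

$$L=\log(4S/\varepsilon),\qquad k=\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad \tau=\big(Ke^{L/(k+1)}\big)^{-d}.$$

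*Then $\log(1/\tau)=O(d\sqrt{L\log L})$, and at every base score, with probability at least $1-\varepsilon$, all gates are $(k,\tau)$-simple.*

The square root in Theorem 1 comes from balancing $e^{L/(k+1)}$ against the factor $(32k)^k$ in $K$, most of which pays for the decreasing shifts.

## 5 Conclusion

Fractional certificate complexity sets the step of the perturbed leader in an infinite game. At polynomial horizons, a Boolean readout of constant depth and polynomial size needs a divisor of only $n^{o(1)}$, and no decision set or energy changes this. The noise alone makes such a circuit shallow on the nearly optimal actions. The worst case at fixed depth $d\ge2$ and polynomial horizon lies between $\Omega((\log S)^{d-1})$ and $\exp(O(\sqrt{\log S\log\log S}))$. Closing this gap remains open.

## A Proof of Proposition 1

Inequality (1) persists when $\kappa$ grows, so take $\kappa=\eta/\alpha\ge1$. Fix a round $t$. For $x\in[0,1]$ define, entrywise,

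$$s(x):=s_t+\kappa^{-1}\log\big(1-x+xe^{-\eta\ell_t}\big),\qquad \phi(x):=\exp\big(\kappa A_\theta(s(x))-\kappa A_\theta(s_t)\big).$$

Then $s(1)=s_{t+1}$, $\ddot s=-\kappa\dot s^2$, and $\mathrm{osc}(\dot s)\le e^B/\kappa$. Also $\phi\le1$, since the scores decrease.

By Rademacher's and Fubini's theorems, for almost every $\theta$ the pair $(\theta,s(x))$ is regular at almost every $x$. At such points

$$\phi''=\kappa\phi\,\big(\dot s^\top\nabla^2A_\theta\,\dot s-\kappa\,\mathrm{Var}_p(\dot s)\big)\le\varepsilon e^{2B}.$$

The derivative $\phi'$ is Lipschitz, and $\phi(0)+\phi'(0)=e^{-\eta m_t}\ge e^{-B}$. Hence $\phi(1)\le e^{-\eta m_t}(1+\varepsilon e^{3B})$, which gives

$$\kappa\big(A_\theta(s_{t+1})-A_\theta(s_t)\big)\le-\eta m_t+\varepsilon e^{3B}.$$

By continuity this holds at every $\theta$. Restricting the final maximum to the actions of the best output gives

$$A_\theta(0)-A_\theta(s_{T+1})\le\Gamma+\alpha\min_y\sum_{t\le T}\ell_t(y).$$

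Summing over $t$ proves the claim. ∎

## B Proofs for Section 4

We use two estimates for shifting the noise. First, a shift by $z$ changes each difference $F_\xi(u)-F_\xi(v)$ by at most $\|z\|_1$. Second, the density $\mu$ of the noise has $\partial_j\log\mu=e^{-\xi_j}-1$, so

$$\mu(\xi)\le e^{\|z\|_1}\mu(\xi+z)\quad\text{if }z\ge0,\tag{B.1}$$

$$\mu(\xi)\le e^{2L\|z\|_1}\mu(\xi+z)\quad\text{if $\xi$ is tame, $z$ is supported on $\mathcal I$, and }\|z\|_\infty\le\tfrac12.\tag{B.2}$$

Let $\mathcal Q$ be the set of trees of depth at most $k$. The number $a_k$ of such trees satisfies $a_0=2$ and $a_k\le2+Sa_{k-1}^2$. Induction gives $a_k\le(4S)^{2^k}/(2S)$, and hence $2|\mathcal Q|\le e^{2^kL}$.

**Lemma B.1 (a stable choice of tree).** *For every Boolean function $h$ on $V$ and every $\tau>0$, there are probability distributions $w_h(\cdot\mid\xi)$ on $\mathcal Q$ such that:*

(i) *$w_h(Q\mid\xi)\le\exp(2^{k+2}L\|z\|_1/\tau)\,w_h(Q\mid\xi+z)$ for all $Q,\xi,z$.*

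(ii) *If $h$ is $(k,\tau)$-simple at $\xi$, the trees that agree with $h$ on $N_{\tau/2}(\xi)$ have total weight at least $\frac12$.*

*Proof.* Define

$$\rho(Q,\xi):=\min\Big\{\tau,\ \max F_\xi-\max_{v:\,Q(v)\ne h(v)}F_\xi(v)\Big\},$$

with $\max\emptyset=-\infty$. Take $w_h(Q\mid\xi)$ proportional to $e^{\lambda\rho(Q,\xi)}$, where $\lambda=2^{k+1}L/\tau$. A shift changes every $\rho$ by at most $\|z\|_1$, which gives (i). In (ii), some tree has $\rho=\tau$, while a tree that errs on $N_{\tau/2}(\xi)$ has $\rho\le\tau/2$. The latter trees have total weight at most $|\mathcal Q|e^{-\lambda\tau/2}\le\frac12$. ∎

**Lemma B.2 (subsampling).** *There is a random subset $\mathcal A\subseteq\mathcal H$ such that $\Pr[|\mathcal A\cap X|=1]\ge1/(8L)$ for every nonempty $X\subseteq\mathcal H$.*

*Proof.* Choose $i$ uniformly from $\{1,\dots,\lfloor\log_2(4S)\rfloor\}$, and keep each member of $\mathcal H$ independently with probability $2^{-i}$. For one value of $i$ we have $\frac12\le|X|2^{-i}<1$. Exactly one member of $X$ is then kept with probability at least $1/(2e)$. Finally, $2e\log_2(4S)\le8L$. ∎

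*Proof of Theorem 2.* Call $\xi$ *bad* if it lies in the event of the theorem. We may assume $K\tau'<\tau$. For $l=1,\dots,k+1$ put

$$\Delta_l:=\frac{\tau}{32k^2\,2^kL}\,(4k)^{-(l-1)}.$$

Then $K=64L\,4^k\tau/\Delta_{k+1}$, and

$$\tau'<\tfrac13\Delta_l,\qquad 2k\sum_{l'>l}\Delta_{l'}\le\tfrac23\Delta_l,\qquad \Delta_l\le\tau/4.\tag{B.3}$$

Let $\mathbf A=(\mathcal A_1,\dots,\mathcal A_{k+1})$ consist of independent subsamples from Lemma B.2, independent of the noise.

*Step 1: a transcript.* For $P\subseteq V$, let $D(P)$ be the least depth of a tree that agrees with $f$ on $P$. Fix a bad $\xi$ and start from $P=N_{\tau'}(\xi)$, so that $D(P)\ge k+1$.

To *ask* a test means to assign it an answer and keep only the actions of $P$ with that answer. If the test is constant on $P$, its answer is that constant. Otherwise it is a *split*, and we take the smaller of the answers that lower $D(P)$ by at most one. Such an answer exists, since trees for the two parts combine into a tree for $P$.

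As long as fewer than $k+1$ splits have occurred, $f$ is nonconstant on $P$, and we run another stage. Stage $l$ is as follows.

1. Let $u_l$ be the first action of $P$ with $f(u_l)=1$, in a fixed order of $V$. Fail unless exactly one member of $\mathcal A_l$ equals $1$ at $u_l$. Call that member $h_l$.
2. Draw $Q_l$ from $w_{h_l}(\cdot\mid\xi)$. Fail unless $Q_l$ agrees with $h_l$ on $N_{\tau/2}(\xi)$.
3. Let $\sigma_l$ list the distinct, previously unasked tests on the path of $u_l$ in $Q_l$, with their values at $u_l$. Ask all of them in order. Let $\pi_l$ record the answers and mark the splits.

Every completed stage contains a split. Otherwise all of $P$ would follow the path of $u_l$, so $Q_l$, $h_l$ and $f$ would equal $1$ throughout $P$. There are thus at most $k+1$ stages. By the two lemmas, each succeeds with conditional probability at least $1/(16L)$.

The *transcript* of a successful run is $\omega=(h_l,Q_l,\sigma_l,\pi_l)_l$. Let $B_{\omega,\mathbf A}$ be the set of bad $\xi$ from which $\omega$ can result, given $\mathbf A$. For such $\xi$ it results with probability $w_\omega(\xi):=\prod_lw_{h_l}(Q_l\mid\xi)$. Therefore

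$$\Pr[\text{bad}]\le(16L)^{k+1}\,\mathbb E_{\mathbf A}\sum_\omega\int_{B_{\omega,\mathbf A}}w_\omega(\xi)\mu(\xi)\,d\xi.\tag{B.4}$$

*Step 2: a shift.* Given $\omega$, draw a vector $z$ with independent coordinates. For a test $j$ in $\sigma_l$, let $z_j$ be uniform on $[\Delta_l,2\Delta_l]$ if its value in $\sigma_l$ is $1$, and uniform on $[-2\Delta_l,-\Delta_l]$ if that value is $0$. All other coordinates are zero. Then $\|z\|_\infty\le\frac12$ and $\|z\|_1\le3k\Delta_1$. Moreover

$$\big((k+1)2^{k+2}L/\tau+2L\big)\cdot3k\Delta_1\le27k^2\,2^kL\Delta_1/\tau\le1 .$$

Lemma B.1(i), (B.2) and the substitution $\xi'=\xi+z$ give

$$\int_{B_{\omega,\mathbf A}}w_\omega(\xi)\mu(\xi)\,d\xi\le e\int\Pr_z\big[\xi'-z\in B_{\omega,\mathbf A}\big]\,w_\omega(\xi')\mu(\xi')\,d\xi'.\tag{B.5}$$

*Step 3: splits confine the shift.* We claim that for every $\xi'$,

$$\Pr_z\big[\xi'-z\in B_{\omega,\mathbf A}\big]\le(2\tau'/\Delta_{k+1})^{k+1}.\tag{B.6}$$

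Let $j_1,j_2,\dots$ be the tests asked in $\omega$, in order. They are distinct. For a split $j_i$, let $W$ consist of all actions of $V$ that give the recorded answers to $j_1,\dots,j_{i-1}$. Put

$$G_i(\xi):=\max_{v\in W,\ v[j_i]=1}F_\xi(v)-\max_{v\in W,\ v[j_i]=0}F_\xi(v).$$

If $\xi\in B_{\omega,\mathbf A}$, both sets meet $N_{\tau'}(\xi)$, so $|G_i(\xi)|\le\tau'$. On the other hand, $G_i(\xi)-\xi_{j_i}$ does not depend on $\xi_{j_1},\dots,\xi_{j_i}$.

Reveal the coordinates of $z$ in reverse order. At each split, the condition $|G_i(\xi'-z)|\le\tau'$ places $z_{j_i}$ in an interval of length $2\tau'$ determined by the coordinates already revealed. There are at least $k+1$ splits, which proves (B.6).

*Step 4: recovering the transcript.* Fix $\xi'$ and $\mathbf A$. Let $\Omega$ be the set of transcripts for which the probability in (B.6) is positive. We claim that

$$\sum_{\omega\in\Omega}w_\omega(\xi')\le4^{k(k+1)}.\tag{B.7}$$

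Take $\omega\in\Omega$ and a possible shift $z$ with $\xi:=\xi'-z\in B_{\omega,\mathbf A}$. Consider stage $l$. Let $U$ consist of the actions of $V$ that give the answers recorded in the earlier stages and at which exactly one member of $\mathcal A_l$ equals $1$. Let $u'$ be the first maximizer of $F_{\xi'}$ on $U$. This action is determined by $\xi'$, $\mathbf A$ and the earlier stages of $\omega$. Since $u_l\in U$,

$$0\le F_{\xi'}(u')-F_{\xi'}(u_l)=\big(F_\xi(u')-F_\xi(u_l)\big)+\sum_jz_j\big(u'[j]-u_l[j]\big).$$

The first term is at most $\tau'$. In the sum, tests of earlier stages contribute zero, and tests of later stages contribute at most $\frac23\Delta_l$ in total. A test of $\sigma_l$ contributes zero if $u'$ and $u_l$ agree on it, and at most $-\Delta_l$ otherwise. By (B.3), they agree on all of $\sigma_l$. They also agree on all earlier tests, so they follow the same path in $Q_l$.

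The same inequality gives

$$F_\xi(u')\ge F_\xi(u_l)-\tfrac23\Delta_l\ge\max F_\xi-\tau/2 .$$

Hence $h_l(u')=Q_l(u')=Q_l(u_l)=1$, and $h_l$ is the unique member of $\mathcal A_l$ that equals $1$ at $u'$.

So for transcripts in $\Omega$, the earlier stages determine $h_l$. The weights $w_{h_l}(Q_l\mid\xi')$ of the possible trees sum to at most one. Each tree determines $\sigma_l$, through the path of $u'$, and leaves at most $4^k$ choices of $\pi_l$. The marks determine whether the run has ended. Multiplying over at most $k+1$ stages proves (B.7).

Combining (B.4) through (B.7), and using $e\le2^{k+1}$,

$$\Pr[\text{bad}]\le e\,\big(32L\,4^k\tau'/\Delta_{k+1}\big)^{k+1}\le(K\tau'/\tau)^{k+1}.\qquad∎$$

*Proof of Corollary 2.* Let $\mathcal I$ be the set of input tests, and put $\tau_i:=(Ke^{L/(k+1)})^{-i}$. Input gates are $(k,\tau_0)$-simple. Being simple survives negation and narrowing of the window, so Theorem 2 applies to both AND and OR gates.

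For a gate of depth $i$, consider the event that the noise is tame, its inputs are $(k,\tau_{i-1})$-simple, and it is not $(k,\tau_i)$-simple. This event has probability at most $e^{-L}$. A union bound over the gates and the failure of tameness gives $2Se^{-L}\le\varepsilon$. Both $\log K$ and $L/(k+1)$ are $O(\sqrt{L\log L})$. ∎

## C Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Corollary 2 with failure probability $\varepsilon_0:=\varepsilon/(8S^3)$. Its parameters are $k$, $\tau$ and $L_0:=\log(4S/\varepsilon_0)\le4L$. We prove (1) with

$$\kappa:=b\,k\,2^{k+8}L_0/\tau=b\exp\big(O(d\sqrt{L\log L})\big).$$

If $1/\tau\ge S$, then $\kappa\ge S\ge\kappa^*(M)$ by (F3), and (F1) suffices. So assume $1/\tau<S$.

Fix a regular pair and absorb $s$ into $\theta$. Fix an output gate $f$ and an action $v$. For $0<\gamma\le\tau/4$, let $E_\gamma$ be the event that $v$ maximizes $F_\xi$ and some $u\in N_\gamma(\xi)$ has $f(u)\ne f(v)$. Raising the scores of all $u$ with $f(u)\ne f(v)$ by $\gamma$ lowers $r_v$ by $\Pr[E_\gamma]$. Hence

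$$\sum_{u:\,f(u)\ne f(v)}c_{uv}=\lim_{\gamma\to0}\Pr[E_\gamma]/\gamma .\tag{C.1}$$

Say that a set $J$ of variables *guards* $\xi$ if every $u\in N_\gamma(\xi)$ with $f(u)\ne f(v)$ differs from $v$ on $J$. Let $z^J$ be the indicator of the pairs $(i,v_i)$ with $i\in J$. If $J$ guards $\xi\in E_\gamma$, then $v$ remains a maximizer at $\xi+xz^J$ for all $x\ge0$, and this point lies outside $E_\gamma$ for $x>\gamma$. Consequently, for $x$ uniform on $[0,\Delta]$ and every $\xi'$,

$$\Pr_x\big[\xi'-xz^J\in E_\gamma\text{ and $J$ guards it}\big]\le\frac\gamma\Delta\,\mathbb 1\{v\text{ maximizes }F_{\xi'}\}.\tag{C.2}$$

First consider the part of $E_\gamma$ where $f$ is $(k,\tau/2)$-simple. Use the weights $w_f$ of Lemma B.1 with $\tau/2$ in place of $\tau$. For a tree $Q$, let $J_Q$ be the set of at most $k$ variables tested on the path of $v$. If $Q$ agrees with $f$ on $N_{\tau/4}(\xi)$, then $J_Q$ guards $\xi$. This part therefore has probability at most

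$$2\sum_Q\int\mathbb 1\{\xi\in E_\gamma,\ J_Q\text{ guards }\xi\}\,w_f(Q\mid\xi)\,\mu(\xi)\,d\xi .$$

In each integral, shift by $xz^{J_Q}$ with $\Delta=\tau/(k2^{k+4}L_0)$. By Lemma B.1(i) and (B.1), this costs a factor of at most $e$. Apply (C.2) and sum the shifted weights, which add to one. The result is at most

$$2e\gamma r_v/\Delta\le\gamma\kappa r_v/(2b).$$

On the rest of $E_\gamma$, let $J$ consist of all variables the circuit reads. This set always guards, and $|J|\le S$. Take $\Delta=\tau/(2S)$. The shift has norm at most $\tau/2$, so $N_{\tau/2}(\xi)\subseteq N_\tau(\xi')$, and $f$ is not $(k,\tau)$-simple at $\xi'$. By (B.1) and (C.2), this part has probability at most $\gamma\varepsilon_{f,v}$, where

$$\varepsilon_{f,v}:=\frac{4S}{\tau}\Pr\big[v\text{ wins and $f$ is not $(k,\tau)$-simple}\big].$$

Corollary 2 gives $\sum_v\varepsilon_{f,v}\le4S^2\varepsilon_0$.

Thus the sum in (C.1) is at most $\kappa r_v/(2b)+\varepsilon_{f,v}$. Two actions with different outputs differ at one of the $b\le S$ output gates. With $\bar g:=\sum_yp_yg_y$, (F1) yields

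$$g^\top\nabla^2A_\theta\,g\;\le\;2\sum_v(g_{M(v)}-\bar g)^2\sum_f\sum_{u:\,f(u)\ne f(v)}c_{uv}\;\le\;\kappa\,\mathrm{Var}_p(g)+8S^3\varepsilon_0\,\mathrm{osc}(g)^2 .$$

This proves (a). For (b), apply Proposition 1 with $B=1$ and $\varepsilon=e^{-3}/T$, and enlarge $C$. ∎

*Proof of Corollary 1.* The function $x\mapsto\Pr[G>-x]=p_1(\theta,(0,x))$ is Lipschitz. Apply Theorem 1(a) with $\varepsilon=\frac12$ and $g=(0,1)$. For almost every $\theta$, the derivative is at most $\kappa/4+\frac12$ almost everywhere. The resulting Lipschitz bound extends to every $\theta$ by continuity. ∎

## D Proof of Proposition 2

Take $\eta=1$. Up to a term common to all actions, the noise of $v$ is $\sum_i\delta_iv_i$, where the $\delta_i$ are independent with distribution function $\Phi(x)=1/(1+e^{-x})$. For lower bounds we may delete actions, provided both outputs remain. Indeed, a strict violation of the bound in Definition 1 persists when the deleted actions are restored with sufficiently negative base scores.

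*Parts (a) and (b).* We first show that $\mathbb E|G|\le a$ at some base score implies $\kappa_{10}\ge1/(10a)$. Use the step $\alpha=10a$. Charge output $0$ a loss of $\frac12$ in the first round, and in each later round charge a loss of $1$ to the output whose score leads.

The lead is then always $5a$, so by Markov's inequality the leader has probability at least $\frac45$. Each later round costs at least $-\log(\frac4{5e}+\frac15)>0.7$. After ten rounds the better output has loss at most $4.75$, so $R_{10}>1.5$. But $\Gamma\le\mathbb E|G|\le a$, so $\Gamma/\alpha+1\le1.1$.

For parity at base score $0$ we have $|G|=\min_i|\delta_i|$. Since $\Pr[|\delta_i|>x]\le e^{-x/2}$, we may take $a=2/n$. The upper bound is (F3).

For majority, keep only the two middle layers of the cube, at base score $0$. Then $G$ is the median of the $\delta_i$. It has mean zero and variance $2\sum_{j\ge(n+1)/2}j^{-2}\le4/n$, so we may take $a=2/\sqrt n$.

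*Part (c), lower bound.* Keep the actions supported on the first $h\le n$ variables, at base score $0$, so that $\Gamma=h\log2$. Use $\alpha=4/h$, and charge outputs $0$ and $1$ a unit loss in turn. The probability of output $0$ alternates between $2^{-h}$ and $\Phi(-\alpha)^h\le2^{-h}e^{-2}$. Each pair of rounds adds at least

$$2^{-h}\big(1-e^{-1}-(e-1)e^{-2}\big)>2^{-h}/3$$

to the regret. After $2\cdot8^h$ rounds the regret exceeds $4^h/3$, which is larger than $\frac14h^2\log2+1=\Gamma/\alpha+1$. So $\kappa_T\ge h/4$ whenever $T\ge2\cdot8^h$. For $10\le T<16$, keep one variable and use (a).

*Part (c), upper bound.* Fix a regular pair, absorb $s$ into $\theta$, and measure scores relative to the zero action. Let $X_i$ be the best perturbed score among the actions whose last $1$ is at position $i$. It equals $\delta_i+Z_i$, where $Z_i$ is a nondecreasing function of $\delta_1,\dots,\delta_{i-1}$. Output $0$ wins on the event $E:=\{X_i\le0\text{ for all }i\}$. Put $q_i:=\Phi(-Z_i)$.

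Condition on $\delta_1,\dots,\delta_{i-1}$ and on $X_i\le0$. The event $X_i\ge-\gamma$ is increasing in $\delta_i$, while the probability that all later $X_j$ are nonpositive is nonincreasing in $\delta_i$. Chebyshev's association inequality gives

$$\Pr[E,\ X_i\ge-\gamma]\le\mathbb E\Big[\mathbb 1_E\Big(1-\frac{\Phi(-Z_i-\gamma)}{\Phi(-Z_i)}\Big)\Big].$$

Sum over $i$, divide by $\gamma$, and let $\gamma\to0$. Since $\Phi'/\Phi=1-\Phi$, dominated convergence bounds the total coupling $c$ between the two outputs by

$$c\le\mathbb E\Big[\mathbb 1_E\sum_i(1-q_i)\Big]\le\mathbb E\Big[\mathbb 1_E\log\prod_iq_i^{-1}\Big]\le p_0\log(1/p_0).$$

The last step is Jensen's inequality, together with $\mathbb E[\mathbb 1_E\prod_iq_i^{-1}]=1$, which follows by successive conditioning.

If $p_0<\varepsilon^2$, then $c\le\sqrt{p_0}\le\varepsilon$. Otherwise $c\le(1+2\log(1/\varepsilon))\,p_0(1-p_0)$. So (1) holds with $\kappa=1+2\log(1/\varepsilon)$. Proposition 1 with $\varepsilon=e^{-3}/T$, together with (F3), gives $\kappa_T\le\min\{n,\,7+2\log T\}$. ∎
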